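\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Metric-Free Proximal Dogleg: Acceleration from Newton Points for Quadratic and Nonquadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sum of a smooth strongly convex term and a separable convex regularizer. When the smooth term is quadratic, the proximal dogleg method of Zhou and Dai mixes its gradient with its Newton point, but the existing analysis does not say what the Newton point gains. We show that Newton points remove the need for a metric. Let $\kappa_\star$ be the condition number of the smooth term under the best diagonal rescaling, which the algorithm does not know. We give a deterministic, parameter-free dogleg method that halves a certified bound on the optimality gap every $O(\sqrt{\kappa_\star}\log 2\kappa_\star)$ iterations, whatever the dimension and the scaling of the variables. The smooth term need not be quadratic, so in general there is no matrix from which a preconditioner could be estimated. The method ensures that its Newton points and gradients obey a maximal inequality, which pays for all of its step size errors. The rate is optimal for deterministic methods up to logarithmic factors in $\kappa_\star$. No deterministic method can obtain it from gradients alone, or by first computing a good diagonal metric.
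\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{egularized} estimation often leads to a problem of the form
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n} f(x):=q(x)+\underbrace{\sum_{i=1}^m h_i(x_i)}_{h(x)},
\end{equation}
where $x_1,\dots,x_m$ are disjoint blocks of variables and $q$ is smooth and strongly convex. Each $h_i$ is proper, closed and convex, with an inexpensive proximal operator
\[
\prox_{\tau h_i}(y):=\arg\min_a\Big\{h_i(a)+\frac1{2\tau}\|a-y\|^2\Big\}.
\]
The model case is $q(x)=\frac12x^\top Qx+b^\top x$ with $Q\succ0$. Then \eqref{eq:problem} is a scaled proximal operator, and it covers the elastic net, its group version and box-constrained quadratic programming. For general $q$, it is a Bregman proximal step with kernel $q$.

For quadratic $q$, Zhou and Dai \cite{zhou} proposed proximal dogleg opportunistic majorization (PDOM). It inverts $Q$ once and applies the proximal operator to a combination of the gradient step and the Newton step, in the manner of Powell \cite{powell}. Its surrogate has to majorize $q$ only at the point that is accepted. The analysis concerns criticality and local rates under the Kurdyka--\L ojasiewicz property, and it does not quantify any gain from the inverse. We therefore ask: \emph{what can a proximal method provably do with Newton points that it cannot do with gradients?} Our answer is that it can match acceleration in the best diagonal metric without ever finding that metric.

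\subsection{Brief Discussions of the Literature}

Since $h$ is separable, the proximal gradient (PG) method may use a different step size in each block. If the best such metric and its condition number $\kappa_\star$ are known, accelerated PG needs $O(\sqrt{\kappa_\star}\log(1/\epsilon))$ iterations \cite{nesterov13}. Douglas--Rachford splitting has a similar rate \cite{giselsson}. A recent variant of PDOM also uses a diagonal metric, fixed in advance \cite{zhao}.

For quadratics, the best metric can be found by semidefinite programming \cite{giselsson,qu}. Jambulapati et al.\ \cite{jambulapati} approximate it with a randomized algorithm whose cost is that of $\kappa_\star^{3/2}\,\mathrm{polylog}(n\kappa_\star)$ products with $Q$. They also show that the diagonal of $Q$ gives condition number $\Theta(\kappa_\star^2)$ in the worst case, which cancels the benefit of acceleration. These approaches need a constant Hessian.

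For nonquadratic smooth problems, the metric has to be learned during the run. Multidimensional backtracking \cite{kunstner} contracts the error by $1-1/(\sqrt{2n}\,\kappa_\star)$ per accepted step. Online scaling \cite{gao} attains the unaccelerated complexity $O(\kappa_\star\log(1/\epsilon))$ asymptotically, and it has been extended to splitting methods \cite{zhang}. An accelerated method is reported in \cite[Table 37]{tyurin}. It uses the optimal value, and its bound has an additive term and depends on the dimension. These methods do not use Newton points. Our oracle is stronger than a gradient oracle, and Theorem~\ref{thm:need} shows that a deterministic bound in terms of $\kappa_\star$ alone requires more than gradients.

Several ingredients below have precedents. Projection and contraction methods \cite{he,solodov} combine a projection residual with its image under a fixed inverse. Conditional gradient methods reduce a duality gap by averaging \cite{bach}, and optimal averaging with memory appears in \cite{drusvyatskiy}. Our step sizes resemble those of AdaGrad \cite{duchi}, AdaDelta \cite{zeiler} and DoG \cite{ivgi}. The dyadic decomposition in Lemma~\ref{lem:max} is that of the Rademacher--Menshov theorem \cite{kashin}. To our knowledge, designing the iteration so that this decomposition controls the step size errors is new.

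\subsection{Contributions}

We develop the metric-free proximal dogleg (MFPD) algorithm and prove the following.
\begin{enumerate}
\item MFPD reduces the gap from $E_0$ to $\epsilon$ in $O(\sqrt{\kappa_\star}\log(2\kappa_\star)\log(2E_0/\epsilon))$ iterations, for every smooth strongly convex $q$. It is deterministic and has no tuning parameter. The implied constant is absolute.
\item For quadratic $q$, an iteration uses one product with $Q$, one product with $Q^{-1}$ and one proximal operator. For general $q$, it uses one proximal operator and, on average, $O(\log2\kappa_\star)$ gradients and Newton points.
\item For scalar blocks and twice continuously differentiable $q$, the local rate depends only on the best diagonal scaling of the Hessian at the solution.
\item Every deterministic method needs $\Omega(\sqrt{\kappa_\star}\log(E_0/\epsilon))$ products with $Q$ and $Q^{-1}$. Without $Q^{-1}$, it needs $n$ products even when $\kappa_\star\le2$. Finding a diagonal metric with condition number below $\kappa_\star^2$ takes $n/2$ products.
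\end{enumerate}
Penalties such as MCP and capped $\ell_1$ are handled by a standard outer loop. The $\ell_0$ and rank penalties allowed in \cite{zhou} are not covered.

\subsection{Notations}

We write $\|x\|_M^2=x^\top Mx$, and $h^*$ for the convex conjugate of $h$. On vectors, the subscript $i$ selects a block and superscripts count iterations. The minimizer of \eqref{eq:problem} is $x^\star$, with value $f^\star$. We put $\xi^\star:=-\nabla q(x^\star)\in\partial h(x^\star)$ and $w^\star:=(x^\star,\xi^\star)$. Finally, $\ell(T):=\lceil\log_2T\rceil$.

\section{Preliminaries}

\begin{definition}[Diagonal condition number]\label{def:kappa}
Let $K\ge1$ be the least number for which some $D=\diag(d_1I,\dots,d_mI)\succ0$ makes both
\[
q-\tfrac1{2K}\|\cdot\|_D^2\qquad\text{and}\qquad\tfrac K2\|\cdot\|_D^2-q
\]
convex. The diagonal condition number of $q$ is $\kappa_\star:=K^2$.
\end{definition}

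We fix such a $D$ and define
\[
\|(x,\xi)\|_\star^2:=\sum_{i=1}^m\big(d_i\|x_i\|^2+d_i^{-1}\|\xi_i\|^2\big).
\]
The same formula is applied to pairs of vectors in $\mathbb R^m$. Both $D$ and $K$ appear only in the analysis.

\begin{definition}[Pairs and states]
A \emph{pair} is a point $(a,\xi)$ with $\xi\in\partial h(a)$. A \emph{state} is a triple $s=(x,\eta,c)$ with $c\ge h(x)+h^*(\eta)$. Its \emph{gap} is
\[
G(s):=q(x)+q^*(-\eta)+c.
\]
\end{definition}

The states form a convex set. Every proximal evaluation yields a pair, and every pair yields the state $[a,\xi]:=(a,\xi,\langle a,\xi\rangle)$.

\begin{definition}[Newton point]
The gradient and the Newton point of a state $s=(x,\eta,c)$ are
\[
g:=\nabla q(x),\qquad z:=\nabla q^*(-\eta)=\arg\min_y\{q(y)+\langle\eta,y\rangle\}.
\]
We write $\pi(s):=(x,\eta)$ and $w(s):=(z,-g)$.
\end{definition}

For quadratic $q$ we have $z=x-Q^{-1}(g+\eta)$. The Newton point of PDOM is the case $\eta=0$, and one stored inverse serves every $\eta$. For general $q$, we assume that $q$, $\nabla q$ and the inverse map $\nabla q^*$ can be evaluated, as for a kernel in mirror descent. This also gives $q^*(-\eta)=-\langle\eta,z\rangle-q(z)$.

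\subsection{The Newton Point from the Duality Angle}

The gap is convex and $\nabla G(s)=(g,-z,1)$. Thus the gradient and the Newton point are the two halves of one derivative. Let
\[
R(s,s'):=G(s)-G(s')-\langle\nabla G(s'),s-s'\rangle.
\]

\begin{lemma}\label{lem:basic}
For all states $s,s'$ and every pair $(a,\xi)$, we have $G(s)\ge f(x)-f^\star\ge0$ and
\begin{gather}
\max\{\|\pi(s)-\pi(s')\|_\star^2,\ \|w(s)-w(s')\|_\star^2\}\le2KR(s,s'),\label{eq:lower}\\
R(s,s')\le\tfrac K2\|\pi(s)-\pi(s')\|_\star^2,\label{eq:upper}\\
\max\{\|\pi(s)-w^\star\|_\star^2,\ \|w(s)-w^\star\|_\star^2\}\le2KG(s),\label{eq:growth}\\
G(s)+\langle\nabla G(s),[a,\xi]-s\rangle\le\langle a-z,\xi+g\rangle.\label{eq:linear}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{The MFPD Algorithm and Convergence Analysis}

We first show that a dogleg step is accelerated when $D$ is known. We then replace $D$ by step sizes read from the trajectory, and organize the iteration so that their errors cost only a logarithm.

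\subsection{Hybrid direction and opportunistic step sizes}

Starting from a state, we take the Newton leg to $z$, then a gradient leg, and then a proximal step:
\begin{equation}\label{eq:dogleg}
a_i=\prox_{\tau_ih_i}(z_i-\tau_ig_i),\qquad \xi_i=(z_i-a_i)/\tau_i-g_i.
\end{equation}
The result $(a,\xi)$ is a pair for any positive step sizes.

\begin{proposition}\label{prop:known}
Let $\tau_i=1/d_i$, and let $s^+$ minimize $G$ on the segment between $s$ and $[a,\xi]$. Then $G(s^+)\le\frac K{K+1}G(s)$.
\end{proposition}
\begin{proof}
Optimality gives $\langle\nabla G(s^+),s'-s^+\rangle\ge0$ at both endpoints $s'$. By \eqref{eq:dogleg},
\[
d_i(a_i-z_i^+)+(\xi_i+g_i^+)=d_i(z_i-z_i^+)+(g_i^+-g_i).
\]
Using \eqref{eq:linear}, the inequality $\langle y,y'\rangle\le\|d_iy+y'\|^2/(4d_i)$ in each block, and \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:chain}
G(s^+)\le\langle a-z^+,\xi+g^+\rangle\le\tfrac12\|w(s^+)-w(s)\|_\star^2\le K\big(G(s)-G(s^+)\big).
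\end{equation}
Rearranging proves the claim.
\end{proof}

This is an accelerated rate without momentum. The step sizes enter only the middle inequality of \eqref{eq:chain}, and $G$ does not depend on them, so they may change at every iteration. Following the opportunistic principle of \cite{zhou}, we seek a substitute for that inequality only at the points visited. We also need it only after summing over time.

Fix a pair $(a^\circ,\xi^\circ)$, called the \emph{anchor}. Given Newton points $z^0,\dots,z^t$ and gradients $g^0,\dots,g^t$, put
\begin{equation}\label{eq:steps}
\begin{aligned}
U_{t,i}&:=\Big(\sum_{j<t}\|z_i^{j+1}-z_i^j\|^2\Big)^{1/2},&\qquad A_{t,i}&:=U_{t,i}+\|a_i^\circ-z_i^t\|,\\
V_{t,i}&:=\Big(\sum_{j<t}\|g_i^{j+1}-g_i^j\|^2\Big)^{1/2},& B_{t,i}&:=V_{t,i}+\|\xi_i^\circ+g_i^t\|.
\end{aligned}
\end{equation}
The \emph{probe} $(a^t,\xi^t)$ is the pair \eqref{eq:dogleg} formed from $z^t$ and $g^t$ with $\tau_i=A_{t,i}/B_{t,i}$. In a block where $A_{t,i}B_{t,i}=0$, we take $(a_i^t,\xi_i^t)=(a_i^\circ,\xi_i^\circ)$ instead.

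\begin{lemma}\label{lem:steps}
Let $(z^t,g^t)_{0\le t\le T}$ be arbitrary. Put $X_i=\max_{t<T}\|a_i^\circ-z_i^t\|$ and $Y_i=\max_{t<T}\|\xi_i^\circ+g_i^t\|$. In every block,
\begin{gather}
\|a_i^t-z_i^t\|\le\sqrt2A_{t,i},\qquad\|\xi_i^t+g_i^t\|\le\sqrt2B_{t,i},\label{eq:box}\\
\sum_{t<T}\langle a_i^t-z_i^{t+1},\xi_i^t+g_i^{t+1}\rangle\le\tfrac52U_{T,i}V_{T,i}+\tfrac32\big(X_iV_{T,i}+Y_iU_{T,i}\big).\label{eq:regret}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

Each term on the right of \eqref{eq:regret} multiplies a primal length by a dual length, so it can be estimated in any diagonal metric after the run. The difficulty lies in $X$ and $Y$. Different blocks may reach their maxima at different times, so a bound on each iterate controls $\|(X,Y)\|_\star$ only up to a factor $\sqrt T$. The next construction reduces this factor to $\log_2T$.

\subsection{Algorithm development}

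The algorithm runs in stages. A stage receives a level $E$, a state $s$ with $G(s)\le E$, and an anchor. It starts from $s^0:=s+(0,0,E)$, where the added $E$ forces later states to put weight on new probes. For $t\ge1$, let
\[
\mathcal M_t:=\{[a^{t-1},\xi^{t-1}]\}\cup\{s^{t-2^l}:\ l\ge0,\ 2^l\text{ divides }t\}.
\]
We choose any $s^t\in\conv\mathcal M_t$ such that
\begin{equation}\label{eq:test}
\langle\nabla G(s^t),s'-s^t\rangle\ge-\delta_t\quad\text{for all }s'\in\mathcal M_t,\qquad\delta_t:=\frac E{t(t+1)}.
\end{equation}
A minimizer of $G$ on $\conv\mathcal M_t$ qualifies. For odd $t$ this step is a line search, and $\mathcal M_t$ has at most three members on average. Only $O(\log2t)$ states have to be stored.

The stage ends at the first $T$ with $G(s^T)\le E/2$. The anchor is then renewed by one of two rules, the same rule being used throughout the run.

\emph{Rule 1 (scalar blocks).} Using the recorded weights, write $s^T=\lambda s^0+(1-\lambda)(\bar a,\bar\xi,\bar c)$, where the last triple is a convex combination of the probe states of this stage. After an odd-numbered stage, set $a^\circ=\bar a$ and let $\xi_i^\circ$ be the point of $\partial h_i(\bar a_i)$ nearest to $\bar\xi_i$. After an even-numbered stage, set $\xi^\circ=\bar\xi$ and let $a_i^\circ$ be the point of $\partial h_i^*(\bar\xi_i)$ nearest to $\bar a_i$. These sets are intervals, explicit for the usual scalar penalties. The rule needs no further information about $q$.

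\emph{Rule 2 (arbitrary blocks).} Once, before the run, compute $J_i=\langle e,\nabla q(e)-\nabla q(0)\rangle$ for a coordinate vector $e$ in each block $i$. For quadratic $q$ this is a diagonal entry of $Q$. With $s^T=(x,\eta,c)$, set
\[
a_i^\circ=\prox_{h_i/J_i}(x_i+\eta_i/J_i),\qquad\xi_i^\circ=\eta_i+J_i(x_i-a_i^\circ).
\]

\begin{algorithm}
\caption{MFPD Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE Input: any pair $(a^\circ,\xi^\circ)$ and a tolerance $\epsilon>0$.
\STATE Set $s=[a^\circ,\xi^\circ]$ and $E=E_0:=G(s)$.
\WHILE{$E>\epsilon$}
\STATE Set $s^0=s+(0,0,E)$ and $t=0$.
\REPEAT
\STATE From the Newton point $z^t$ and gradient $g^t$ of $s^t$, form the probe $(a^t,\xi^t)$ using \eqref{eq:dogleg} and \eqref{eq:steps}.
\STATE Set $t\gets t+1$ and find $s^t\in\conv\mathcal M_t$ satisfying \eqref{eq:test}.
\UNTIL{$G(s^t)\le E/2$}
\STATE Renew the anchor, and set $s\gets s^t$ and $E\gets E/2$.
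\ENDWHILE
\STATE Output: the component $x$ of $s$.
\end{algorithmic}
\end{algorithm}

\subsection{The convergence and convergence rate analysis}

\begin{theorem}\label{thm:main}
Let $N$ be the least positive integer with $N\ge18K(17+6\ell(N))$, so that $N=O(\sqrt{\kappa_\star}\log2\kappa_\star)$. Every stage of Algorithm~\ref{alg} ends within $N$ iterations. Hence, for $\epsilon<E_0$, the algorithm returns $x$ with $f(x)-f^\star\le\epsilon$ after at most
\[
N\lceil\log_2(E_0/\epsilon)\rceil
\]
iterations. Apart from initialization and anchor renewal, each iteration uses at most one proximal operator per block, and the remaining cost is as follows.
\begin{enumerate}
\item If $q$ is quadratic, an iteration uses one product with $Q$ and one with $Q^{-1}$.
\item In general, a stage can be carried out with $O(N\log2\kappa_\star)$ evaluations of $q$, $\nabla q$ and $\nabla q^*$, without knowledge of $K$ or $D$.
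\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which combines Lemma~\ref{lem:steps} with the next two lemmas.
\end{proof}

Within a stage, write $w^t=w(s^t)$ and define
\[
\Lambda:=\sqrt{6KE},\qquad\sigma:=\|(a^\circ,\xi^\circ)-w^0\|_\star/\Lambda.
\]

\begin{lemma}[Maximal inequality]\label{lem:max}
Suppose a stage performs at least $T$ iterations. Put $Z_i=\max_{t<T}\|z_i^t-z_i^0\|$ and $Z_i'=\max_{t<T}\|g_i^t-g_i^0\|$. Then $G(s^t)\le3E$ for $t\le T$, and
\[
\|(U_T,V_T)\|_\star\le\Lambda,\qquad\|(Z,Z')\|_\star\le\ell(T)\Lambda.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

\begin{lemma}\label{lem:anchor}
Both anchor rules are well defined. In the first stage, and in every stage under Rule 2, $\sigma\le2$. Under Rule 1, a stage that follows one of length $T$ has $\sigma\le16+5\ell(T)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:anchor}.
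\end{proof}

Since the algorithm never commits to a metric, it benefits when a better one becomes valid near the solution.

\begin{proposition}\label{prop:local}
Suppose $q$ is twice continuously differentiable and Rule 1 is used. Let $\kappa_{\rm loc}$ be the diagonal condition number of the quadratic with Hessian $\nabla^2q(x^\star)$. If the algorithm runs without its stopping test, all but finitely many stages have $O(\sqrt{\kappa_{\rm loc}}\log2\kappa_{\rm loc})$ iterations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

MCP, SCAD and capped $\ell_1$ lead to objectives $F=f-\psi$ with $\psi$ convex and Lipschitz. The usual outer loop \cite{dca} applies. At $x$, choose $\zeta\in\partial\psi(x)$ and use Algorithm~\ref{alg} to find an $\epsilon/2$-minimizer $x^+$ of $f_\zeta:=f-\langle\zeta,\cdot\rangle$. The linear term is absorbed into $h$, so $q$ and $\kappa_\star$ are unchanged.

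If $f_\zeta(x)-f_\zeta(x^+)\le\epsilon/2$, then $x$ is within $\epsilon$ of minimizing its own convex majorant, and we stop. Otherwise, convexity of $\psi$ gives $F(x^+)<F(x)-\epsilon/2$. Thus at most $1+2(F(x^0)-\inf F)/\epsilon$ calls are made. If $(a,\xi)$ is a fixed pair for $h$, each call can start from $(a,\xi-\zeta)$, and the initial gaps are bounded because $\zeta$ is.

\section{Worst-Case Instances}

In place of numerical experiments, we test Theorem~\ref{thm:main} against all deterministic algorithms. In this section the blocks are scalar and $q$ is quadratic. An algorithm knows $b$ and $h$, has unlimited computation, and accesses $Q$ only through products. MFPD with Rule 1 is such an algorithm. The starting pair is $(0,0)$, so $E_0=\frac12\|b\|_{Q^{-1}}^2$.

\subsection{Optimality of the Rate}

We embed Nesterov's chain \cite{nesterov04} in a matrix with two eigenvalues, so that its inverse reveals nothing more. The adversary is the resisting oracle of \cite{nemirovsky}.

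\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $T\ge0$ and $n=4\lceil\sqrt\kappa\rceil+4T+2$. There are $b$ and a separable $h$ with the following property. For every deterministic algorithm making $T$ products with $Q$ or $Q^{-1}$, some $Q$ with $\kappa_\star\le\kappa$ makes its output $\hat x$ satisfy
\[
f(\hat x)-f^\star\ge\frac{E_0}{25}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T+2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For $\kappa\ge4$, accuracy $\epsilon$ therefore requires $T+1\ge\frac18\sqrt\kappa\ln(E_0/(25\epsilon))$.

\subsection{Gradient Methods and Fixed Metrics}

\begin{theorem}\label{thm:need}
The following hold for every deterministic algorithm.
\begin{enumerate}
\item Suppose it makes fewer than $n$ products with $Q$ and none with $Q^{-1}$. Then there is an instance with $h=0$ and $\kappa_\star\le2$ on which $f(\hat x)-f^\star\ge E_0/2$.
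\item Suppose $n$ is even, and it outputs a diagonal $W\succ0$ after fewer than $n/2$ products with $Q$ or $Q^{-1}$. Then for every $\kappa\ge1$ there is a $Q$ with $\kappa_\star\le\kappa$ for which $W^{-1/2}QW^{-1/2}$ has condition number at least $\kappa^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:need}.
\end{proof}

The first instance is very badly scaled. It excludes deterministic gradient bounds that depend on $\kappa_\star$ alone, but not bounds that also depend on the scaling. The second statement shows the value of the opportunistic principle. In high dimension, MFPD finishes before any deterministic method can find a global diagonal metric that would explain its speed.

\section{Conclusion}

With Newton points, a proximal dogleg method attains the accelerated rate of the best diagonal metric up to logarithms. It does so deterministically, in every dimension, and for nonquadratic as well as quadratic smooth terms. The upper and lower oracle bounds differ by a factor $\log2\kappa_\star$ for quadratics and by its square in general. We do not know whether these factors are necessary.

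\appendices

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

The Fenchel--Young inequality at $x^\star$ gives $q^*(-\eta)+h^*(\eta)\ge-f^\star$. Hence $G(s)\ge f(x)-f^\star$.

We use the following standard facts \cite[Section 2.1]{nesterov04}. If $\varphi$ is $K$-smooth and $K^{-1}$-strongly convex in $\|\cdot\|_M$, its remainder $r=\varphi(y)-\varphi(y')-\langle\nabla\varphi(y'),y-y'\rangle$ satisfies
\[
\tfrac1{2K}\max\{\|y-y'\|_M^2,\|\nabla\varphi(y)-\nabla\varphi(y')\|_{M^{-1}}^2\}\le r\le\tfrac K2\|y-y'\|_M^2.
\]
This applies to $q$ with $M=D$ and, by conjugacy, to $q^*$ with $M=D^{-1}$. Since $R$ is the sum of the two remainders, \eqref{eq:lower} and \eqref{eq:upper} follow.

The state $s^\star=[x^\star,\xi^\star]$ has gap zero and $\pi(s^\star)=w(s^\star)=w^\star$. It minimizes $G$ over the convex set of states, so $\langle\nabla G(s^\star),s-s^\star\rangle\ge0$. Thus $R(s,s^\star)\le G(s)$, and \eqref{eq:lower} gives \eqref{eq:growth}.

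Finally, $\langle g,x\rangle=q(x)+q^*(g)$ and $-\langle z,\eta\rangle=q(z)+q^*(-\eta)$. Therefore
\[
\langle\nabla G(s),s\rangle=G(s)+q(z)+q^*(g)\ge G(s)+\langle z,g\rangle.
\]
Subtracting this from $\langle\nabla G(s),[a,\xi]\rangle=\langle a-z,\xi+g\rangle+\langle z,g\rangle$ proves \eqref{eq:linear}.

\section{Proof of Lemma \ref{lem:steps}}\label{app:steps}

Fix a block and drop its index. We claim that for each $t$ there is a vector $y$ with
\begin{equation}\label{eq:y}
a^t-z^t=A_ty,\qquad\xi^t+g^t=-B_ty,\qquad\|y\|\le\sqrt2.
\end{equation}
If $A_tB_t=0$, the probe is the anchor, and \eqref{eq:steps} gives such a $y$ with $\|y\|\le1$. Otherwise the two equalities follow from \eqref{eq:dogleg}. The vectors $y'=(a^\circ-z^t)/A_t$ and $y''=-(\xi^\circ+g^t)/B_t$ have norm at most one. Monotonicity of the subdifferential gives
\[
0\le\langle a^t-a^\circ,\xi^t-\xi^\circ\rangle=-A_tB_t\langle y-y',y-y''\rangle.
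\]
So $y$ lies in the ball whose diameter joins $y'$ and $y''$, and $\|y\|\le\frac12(\|y'+y''\|+\|y'-y''\|)\le\sqrt2$. This proves \eqref{eq:y} and \eqref{eq:box}.

Let $u=z^{t+1}-z^t$, $v=g^{t+1}-g^t$ and $r=\|y\|$. Since $A_t\ge U_t$ and $B_t\ge V_t$, the $t$-th summand of \eqref{eq:regret} is
\[
\langle A_ty-u,v-B_ty\rangle\le A_t\big(r\|v\|-\tfrac12r^2V_t\big)+B_t\big(r\|u\|-\tfrac12r^2U_t\big)+\|u\|\|v\|.
\]
For $r^2\le2$ we have $r^2+\frac14(3-r^2)^2\le\frac94$. The Cauchy--Schwarz inequality then gives $r\|v\|+\frac12(3-r^2)V_t\le\frac32V_{t+1}$, that is,
\[
r\|v\|-\tfrac12r^2V_t\le\tfrac32(V_{t+1}-V_t).
\]
The same holds for $u$ and $U$. As $A_t\le U_t+X$ and $B_t\le V_t+Y$, the summand is at most
\[
\tfrac32(U_t+X)(V_{t+1}-V_t)+\tfrac32(V_t+Y)(U_{t+1}-U_t)+\|u\|\|v\|.
\]
Now $U_t(V_{t+1}-V_t)+V_t(U_{t+1}-U_t)\le U_{t+1}V_{t+1}-U_tV_t$, and the terms $\|u\|\|v\|$ sum to at most $U_TV_T$. Summing over $t<T$ proves \eqref{eq:regret}.

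\section{Proof of Lemma \ref{lem:max}}\label{app:max}

Let $1\le t\le T$, let $2^l$ divide $t$, and put $j=t-2^l$. Then $s^j\in\mathcal M_t$, so \eqref{eq:lower} and \eqref{eq:test} give
\[
\tfrac1{2K}\|w^t-w^j\|_\star^2\le R(s^j,s^t)\le G(s^j)-G(s^t)+\delta_t.
\]
For fixed $l$ the gaps telescope. We have $G(s^0)\le2E$, $G\ge0$ and $\sum_t\delta_t\le E$. Taking $l=0$ gives $G(s^t)\le3E$. For every $l$ we get
\begin{equation}\label{eq:dyadic}
\sum_{1\le k\le T/2^l}\big\|w^{k2^l}-w^{(k-1)2^l}\big\|_\star^2\le6KE=\Lambda^2.
\end{equation}
The case $l=0$ is the bound on $(U_T,V_T)$.

Let $S_{l,i}=\big(\sum_k\|z_i^{k2^l}-z_i^{(k-1)2^l}\|^2\big)^{1/2}$, with the same range of $k$, and define $S'_{l,i}$ from $g$ in the same way. By \eqref{eq:dyadic}, $\|(S_l,S_l')\|_\star\le\Lambda$. For $t<T$, the binary expansion of $t$ splits $[0,t]$ into dyadic intervals, with at most one of each length $2^l$ for $0\le l<\ell(T)$. Hence
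\[
Z_i\le\sum_{l<\ell(T)}S_{l,i},\qquad Z_i'\le\sum_{l<\ell(T)}S_{l,i}'.
\]
The triangle inequality gives $\|(Z,Z')\|_\star\le\ell(T)\Lambda$.

\section{Proof of Lemma \ref{lem:anchor}}\label{app:anchor}

In the first stage, $(a^\circ,\xi^\circ)=\pi(s)$ and $w^0=w(s)$. By \eqref{eq:growth}, $\sigma\le2\sqrt{2KE}/\Lambda\le2$.

Now consider a completed stage with level $E$ and length $T$. The next stage starts from $w^T$ and has $\Lambda_+=\sqrt{3KE}=\Lambda/\sqrt2$. Applying \eqref{eq:growth} to the input state and to $s^T$ gives
\begin{equation}\label{eq:near}
\|\pi(s^0)-w^\star\|_\star,\ \|w^0-w^\star\|_\star\le\sqrt{2KE},\qquad
\|\pi(s^T)-w^\star\|_\star,\ \|w^T-w^\star\|_\star\le\sqrt{KE}.
\end{equation}

\emph{Rule 2.} This is the Br\o ndsted--Rockafellar argument \cite{brondsted}. Put $J=\diag(J_1I,\dots,J_mI)$. Definition~\ref{def:kappa} gives $K^{-1}D\preceq J\preceq KD$. For the new anchor, the Fenchel--Young inequality yields
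\[
\|x-a^\circ\|_J^2=\|\xi^\circ-\eta\|_{J^{-1}}^2=\langle x-a^\circ,\xi^\circ-\eta\rangle\le h(x)+h^*(\eta)-\langle x,\eta\rangle\le G(s^T)\le E/2.
\]
So the new anchor is within $\sqrt{KE}$ of $\pi(s^T)$. By \eqref{eq:near}, it is within $3\sqrt{KE}\le2\Lambda_+$ of $w^T$.

\emph{Rule 1.} The triple $s^T-(0,0,\lambda E)$ is a convex combination of the input state and the probe states, so its gap is nonnegative. Hence $\lambda E\le G(s^T)$ and $\lambda\le\frac12$. From
\[
(1-\lambda)\big((\bar a,\bar\xi)-w^\star\big)=(\pi(s^T)-w^\star)-\lambda(\pi(s^0)-w^\star)
\]
and \eqref{eq:near}, we obtain
\begin{equation}\label{eq:mean}
\|(\bar a,\bar\xi)-w^T\|_\star\le(3+\sqrt2)\sqrt{KE}\le3\Lambda_+.
\end{equation}

Let $I_i$ be the interval spanned by $\xi_i^0,\dots,\xi_i^{T-1}$. We claim that $\partial h_i(\bar a_i)$ meets $I_i$. This is clear if $\bar a_i$ equals some $a_i^t$. Otherwise $a_i^t<\bar a_i<a_i^{t'}$ for two probes. Then $\bar a_i$ is interior to the domain of $h_i$, so $\partial h_i(\bar a_i)$ is nonempty, and monotonicity places it in $[\xi_i^t,\xi_i^{t'}]$. Since $\bar\xi_i\in I_i$, the point of $\partial h_i(\bar a_i)$ nearest to $\bar\xi_i$ exists and lies in $I_i$. The same argument applies to $h_i^*$. Thus Rule 1 is well defined.

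For the anchor of the completed stage, put $\sigma_1=\|a^\circ-z^0\|_D/\Lambda$ and $\sigma_2=\|\xi^\circ+g^0\|_{D^{-1}}/\Lambda$. By \eqref{eq:box},
\[
\max_{t<T}\|\xi_i^t+g_i^0\|\le Z_i'+\sqrt2\big(V_{T,i}+Z_i'+\|\xi_i^\circ+g_i^0\|\big).
\]
Lemma~\ref{lem:max} therefore gives
\begin{equation}\label{eq:probes}
\Big(\sum_id_i^{-1}\max_{t<T}\|\xi_i^t+g_i^0\|^2\Big)^{1/2}\le(2+2\sigma_2+3\ell(T))\Lambda.
\end{equation}
The analogous bound holds for $a_i^t-z_i^0$, with weights $d_i$ and with $\sigma_1$. Both bounds are valid for arbitrary blocks.

Suppose the completed stage is odd-numbered. Then $\sigma_2\le3$, either because it is the first stage or by \eqref{eq:mean} for the stage before it. By \eqref{eq:mean}, the new value of $\sigma_1$ is at most $3$. Each new $\xi_i^\circ$ lies in $I_i$, and $\|w^T-w^0\|_\star\le\Lambda$ by \eqref{eq:near}. So \eqref{eq:probes} bounds the new value of $\sigma_2$ by
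\[
(9+3\ell(T))\Lambda/\Lambda_+\le13+5\ell(T).
\]
Adding the two bounds proves the claim. The even case is symmetric.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Length of a stage.} Suppose a stage has not ended after $T\ge1$ iterations. Apply \eqref{eq:linear} at $s^{t+1}$, together with \eqref{eq:test} for the probe. This gives
\[
G(s^{t+1})\le\delta_{t+1}+\langle a^t-z^{t+1},\xi^t+g^{t+1}\rangle.
\]
Sum over $t<T$ and use \eqref{eq:regret} in every block. The weighted Cauchy--Schwarz inequality yields
\[
\sum_{t=1}^TG(s^t)\le E+\tfrac54\|(U_T,V_T)\|_\star^2+\tfrac32\|(X,Y)\|_\star\|(U_T,V_T)\|_\star.
\]
By Lemma~\ref{lem:max}, $\|(U_T,V_T)\|_\star\le\Lambda$ and $\|(X,Y)\|_\star\le(\sigma+\ell(T))\Lambda$. The right side is thus at most $9KE(1+\sigma+\ell(T))$. Every term on the left exceeds $E/2$, so
\begin{equation}\label{eq:length}
T<18K(1+\sigma+\ell(T)).
\end{equation}

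We now argue by induction on the stages. If all earlier stages have length at most $N$, Lemma~\ref{lem:anchor} gives $\sigma\le16+5\ell(N)$. Then \eqref{eq:length} fails for $T=N$, so the current stage also ends within $N$ iterations. After $k$ stages, Lemma~\ref{lem:basic} gives $f(x)-f^\star\le G(s)\le2^{-k}E_0$.

\emph{Cost for quadratic $q$.} Here $g$ and $z$ are affine functions of the state. For each probe we compute $Qa^t+b$ and $-Q^{-1}(b+\xi^t)$. Convex combinations then give $g$ and $z$ for all later states. The restriction of $G$ to $\conv\mathcal M_t$ is an explicit quadratic in the weights, so no further products are needed.

\emph{Cost for general $q$.} Let $s\in\mathcal M_t$. By \eqref{eq:growth}, \eqref{eq:probes} and Lemmas~\ref{lem:max} and \ref{lem:anchor}, we have $\|\pi(s)-w^\star\|_\star=O(\Lambda\log2K)$. Earlier states have gap at most $3E$, and a probe satisfies
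\[
G([a,\xi])=R([a,\xi],s^\star)+\langle a-x^\star,\xi-\xi^\star\rangle\le K\|(a,\xi)-w^\star\|_\star^2.
\]
Hence there is $H\ge E$ with $H=O(EK^2\log^22K)$ such that $0\le G(s)\le H$ and $\frac K2\|\pi(s)-\pi(s')\|_\star^2\le H$ for all $s,s'\in\conv\mathcal M_t$.

Suppose a point $s$ of this hull violates \eqref{eq:test} for some $s'\in\mathcal M_t$. With $\theta=\delta_t/(2H)\le1$, inequality \eqref{eq:upper} gives
\[
G(s+\theta(s'-s))<G(s)-\theta\delta_t+\theta^2H=G(s)-\delta_t^2/(4H).
\]
So every point whose value is within $\gamma:=\delta_t^2/(4H)$ of the minimum passes the test.

The hull is parametrized by a simplex of dimension $r_t$, the number of $l\ge0$ such that $2^l$ divides $t$. For a convex function with values in $[0,H]$ on a simplex of dimension $r$, the ellipsoid method queries a feasible $\gamma$-minimizer within $O(r^2\log(2rH/\gamma))$ steps \cite[Theorem 2.4]{bubeck}. Bisection does the same for $r=1$. We run this method until a feasible query passes \eqref{eq:test}, which requires no knowledge of $H$. Since $t\le N$, it stops within $O(r_t^2\log2K)$ evaluations. Finally,
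\[
\sum_{t\le N}r_t^2\le N\sum_{l\ge0}(2l+1)2^{-l}=6N,
\]
which proves the stated cost.

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

Let $Q=\nabla^2q(x^\star)$, and let $K_0$ and $D_0$ be given by Definition~\ref{def:kappa} for this matrix. As $y,y'\to x^\star$, the remainder of $q$ is $(\frac12+o(1))\|y-y'\|_Q^2$, and
\[
\|\nabla q(y)-\nabla q(y')\|_{Q^{-1}}=(1+o(1))\|y-y'\|_Q.
\]
The corresponding statements hold for $q^*$ near $-\xi^\star$, where its Hessian tends to $Q^{-1}$. By \eqref{eq:growth}, states of small gap have $\pi(s)$ close to $w^\star$. Hence \eqref{eq:lower} and \eqref{eq:growth} hold with $(2K_0,D_0)$ in place of $(K,D)$ for all states of sufficiently small gap.

The proofs of Lemma~\ref{lem:max}, of Lemma~\ref{lem:anchor} for Rule 1, and of \eqref{eq:length} use Definition~\ref{def:kappa} only through these two inequalities. They apply them only to $s^\star$ and to input states and iterates of the current and two preceding stages, whose gaps tend to zero. So for large $k$ the stage lengths satisfy
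\[
T_k\le1+36K_0\big(17+5\ell(T_{k-1})+\ell(T_k)\big).
\]
They are integers bounded by $N$. Thus $\bar T=\limsup_kT_k$ satisfies $\bar T\le1+36K_0(17+6\ell(\bar T))$, which gives $\bar T=O(K_0\log2K_0)$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $k=\lceil\sqrt\kappa\rceil$, $M=2k+T$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $h$ be the indicator of the subspace $S$ spanned by the first $n/2=M+T+1$ coordinates. For orthonormal $e_1,\dots,e_M\in S$ and orthonormal $e_1',\dots,e_M'\in S^\perp$, the vectors
\[
v_j=\tfrac12(e_j-e_j'-e_{j+1}-e_{j+1}'),\qquad1\le j<M,
\]
are orthonormal. Let $P=\sum_jv_jv_j^\top$, $Q=I+(\kappa-1)P$ and $b=-\sum_{j\le k}e_j$. Then $Q^{-1}=I+(\kappa^{-1}-1)P$, $\kappa_\star\le\kappa$ and $E_0\le k/2$.

Fix $e_j$ and $e_j'$ for $j\le k$ in advance. At the $t$-th query, choose $e_{k+t}$ and $e'_{k+t}$ orthogonal to the vectors already chosen and to the first $t$ queries. After the output $\hat x$ is produced, choose the remaining vectors orthogonal also to all queries and to $\hat x$. The dimension permits these choices. The $t$-th query is orthogonal to $v_j$ for $j\ge k+t$. Its answer therefore involves only vectors already chosen, and it agrees with the final $Q$.

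The minimizer is $x^\star=\sum_jy_je_j$, where, with $y_0=y_1$ and $y_{M+1}=y_M$,
\[
y_j+\tfrac{\kappa-1}4(2y_j-y_{j-1}-y_{j+1})=\mathbf 1_{\{j\le k\}},\qquad1\le j\le M.
\]
Extend $y$ and the right side to $\mathbb Z$ by repeated reflection. On bounded sequences, the operator on the left is inverted by convolution with $\rho^{|j|}/\sqrt\kappa$, as substitution shows. The extended right side is nonnegative, $\rho^k\le\exp(-2)$, and $\sqrt\kappa(1-\rho)\le2$. Hence, for $k\le j\le M$,
\[
y_j\ge\rho^{j-k}\frac{1-\rho^k}{\sqrt\kappa(1-\rho)}\ge0.43\,\rho^{j-k}.
\]
The function $f$ is $1$-strongly convex, and $\hat x$ is orthogonal to $e_j$ for $j>k+T$. Since $(1-\rho^2)^{-1}\ge k/4$,
\[
f(\hat x)-f^\star\ge\frac12\sum_{j=k+T+1}^My_j^2\ge\frac{0.43^2}2\,\rho^{2T+2}\,\frac{1-\rho^{2k}}{1-\rho^2}\ge\frac k{50}\rho^{2T+2}\ge\frac{E_0}{25}\rho^{2T+2}.
\]

\section{Proof of Theorem \ref{thm:need}}\label{app:need}

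\emph{Part 1.} Let $b$ be the all-ones vector. By linearity and padding, we may assume that the algorithm makes exactly $n-1$ linearly independent queries. Reduce them by Gaussian elimination as they arrive. The $t$-th reduced query $v_t$ vanishes at the earlier pivots $j_1,\dots,j_{t-1}$. Choose $j_t$ at an entry of largest modulus, and scale $v_t$ so that this entry is $1$. Let $v_n$ be the coordinate vector of the remaining index $j_n$. In the coordinate order $j_1,\dots,j_n$, the matrix $L=[v_1,\dots,v_n]$ is unit lower triangular with entries in $[-1,1]$.

Set $Q=L^{-\top}\Omega L^{-1}$, where $\Omega=\diag(\omega_1,\dots,\omega_n)$, $\omega_t=64^{-t}$ for $t<n$, and $0<\omega_n\le64^{-n}$. Then $Qv_t$ is $\omega_t$ times the transpose of row $t$ of $L^{-1}$. That row is supported on $j_1,\dots,j_t$ and is determined by $v_1,\dots,v_t$. So the answers can be given online, and neither they nor $\hat x$ depend on $\omega_n$.

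Write $\Omega^{1/2}L\Omega^{-1/2}=I+C$. The matrix $C$ is strictly lower triangular with $|C_{rt}|\le8^{t-r}$. Its absolute row and column sums are at most $1/7$, so $\|C\|\le1/7$. Since $\Omega^{1/2}Q^{-1}\Omega^{1/2}=(I+C)(I+C)^\top$, we get $\kappa_\star\le(8/6)^2<2$.

Finally, $-f^\star=E_0\ge1/(2\omega_n)$, whereas $f(\hat x)\ge b^\top\hat x$. Taking $\omega_n$ small enough gives $f(\hat x)-f^\star\ge E_0/2$.

\emph{Part 2.} Answer every query as if $Q=I$, and let $W$ be the output. Split the coordinates into two halves. Each half supports a unit vector orthogonal to all queries. Name these vectors $u$ and $v$ so that $u^\top Wu\le v^\top Wv$, and set
\[
Q=I+(\kappa-1)uu^\top+(\kappa^{-1}-1)vv^\top.
\]
Both $Q$ and $Q^{-1}$ agree with all the answers. Let $D$ equal $\kappa^{1/2}$ on the half containing $u$ and $\kappa^{-1/2}$ on the other half. The eigenvalues of $D^{-1}Q$ are $\kappa^{\pm1/2}$, so $\kappa_\star\le\kappa$. The condition number of $W^{-1/2}QW^{-1/2}$ is at least
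\[
\frac{u^\top Qu/u^\top Wu}{v^\top Qv/v^\top Wv}\ge\kappa^2.
\]

\end{document}
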